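# A MAXIMUM TAKEN IN TURNS: SHORT PROOFS FOR THREE BUDGETS AND A LOG-FREE HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Grothendieck meets Adam* describes three smoothness constants by one probing problem, bounds the two gaps between them, and finds, up to a logarithm, the minimax risk of convex minimization over a box when the curvature rotation is at most $k$. We give shorter proofs of all four theorems at full strength. The probing principle follows from one separating hyperplane. Both gaps are controlled by the diagonal entries of a preconditioner. The accelerated upper bound reduces to a telescoping sum on an interval. For the lower bound we take a maximum one coordinate at a time, so that smoothness and locality follow by induction. This construction also removes the logarithm: for $T\le d$ queries in dimension $d$, the risk is $LR^2\min\{1/T,k/T^2\}$ up to absolute constants.

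## 1 INTRODUCTION

Convex minimization over a box of radius $R$ has two speeds. If the gradient is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$, then $T$ queries give an error of order $LR^2/T$. If one diagonal matrix of trace $\Lambda$ dominates every Hessian, they give $\Lambda R^2/T^2$. The paper *Grothendieck meets Adam* (Anonymous, 2026; GMA below) explains how the two fit together. Its main result, summarized in its Figure 1, consists of a probing principle, two comparison theorems and a minimax theorem (its Theorems 2.1, 3.1, 4.1 and 5.2). The proofs use conic duality, an implicitly defined smoothing and a matrix extragradient method. How much of this is needed?

**A maximum taken in turns.** The largest saving is in the minimax theorem. Our hard function is

$$F_1(y)=y_1,\qquad F_n(y_1,\dots,y_n)=y_1+\phi\big(F_{n-1}(y_2,\dots,y_n)-y_1\big).\tag{1}$$

For $\phi(s)=s_+$ this is the maximum. We use a smooth $\phi$ that vanishes on a half-line, which hides later coordinates from the oracle. It also satisfies $\phi''\le2(1-\phi')$, which prevents curvature from accumulating as $n$ grows. The resulting bound has no logarithm, and this answers open problem (ii) of GMA.

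**What is replaced.** Table 1 compares the arguments. We assume no lemma of GMA and quote no oracle bound or convergence theorem. The classical facts we use are listed in Appendix A.

Table 1: The two sets of proofs.

| Step | GMA | Here |
|---|---|---|
| Probing principle | two conic duals, reduction to finitely many Hessians, moment representation | one separation |
| Rank bound | probing principle, real representation lemma | Cauchy–Schwarz |
| Its sharpness | coupled perspective functions | disjoint bumps |
| Hard function | $\ell_q$ smoothing, optimality conditions, implicit function theorem | recursion (1) |
| Rotation budget | tuned exponent, Hessians at ties | a scalar factor and one added term |
| Acceleration | two queries and two proximal steps per round, matrix inequalities | one query and one clipped step per round, scalar inequalities |

**Related work.** The geometries are those of Xie et al. (2026). Our separation argument adapts the usual proof of Pietsch's domination theorem (Pietsch, 1967; Diestel et al., 1995, Chapter 2). From GMA we keep the weighted use of Grothendieck's inequality, the bipartite test matrices, the rescaled Euclidean metric and the extremal rank-one family. The Gaussian rounding is that of Rietz (1974).

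The adversary's rule comes from Nemirovsky & Yudin (1983) and Guzmán & Nemirovski (2015). The latter is the closest earlier lower bound; it smooths by infimal convolution and loses a logarithm on the box. The two-argument smooth maximum $a+\phi(b-a)$ is standard (Azagra, 2013), and Bai (2026) uses it in Euclidean oracle bounds. There $\phi'$ reaches $1$, which our differential inequality forbids. With $\phi(s)=\log(1+e^s)$, recursion (1) gives log-sum-exp, which hides no coordinate exactly. We know of no earlier log-free lower bound on the box.

The accelerated rate is known (Kovalev, 2026; GMA; with a logarithm, Ene et al., 2021), and so are the ingredients of our proof. They are anytime averaging (Cutkosky, 2019), the one-step optimistic update (Joulani et al., 2020a), coordinatewise steps built from gradient differences (Mohri & Yang, 2015), and cancellation against Bregman terms (Joulani et al., 2020b; Kovalev, 2026). Yan et al. (2025) give a related Euclidean method with one query per round.

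## 2 ONE HYPERPLANE, THREE BUDGETS

**Geometry.** Let $\mathcal K$ be a unital algebra of real $d\times d$ matrices, closed under transposition. Write $\mathcal K_{\rm s}$ for its symmetric elements and $\mathcal H$ for its positive semidefinite ones. Let $\pi_{\mathcal K}$ be the orthogonal projection onto $\mathcal K$ for $\langle A,B\rangle=\operatorname{Tr}A^\top B$; it commutes with transposition. Put $\|x\|_H^2=x^\top Hx$ and

$$\|x\|_{\mathcal H}=\sup_{H\in\mathcal H,\ \operatorname{Tr}H\le1}\|x\|_H,\qquad \|A\|_{\mathcal H}=\sup_{\|u\|_{\mathcal H},\|v\|_{\mathcal H}\le1}u^\top Av.$$

When $A\succeq0$, Cauchy–Schwarz lets us take $v=u$. For symmetric $M$,

$$\pi_{\mathcal K}(M)\preceq I\iff\langle H,M\rangle\le\operatorname{Tr}H\quad\text{for all }H\in\mathcal H.\tag{2}$$

Indeed, $\operatorname{Tr}H-\langle H,M\rangle=\langle H,I-\pi_{\mathcal K}(M)\rangle$, which gives the forward direction. For the converse take $H$ to be the negative part of $I-\pi_{\mathcal K}(M)$. It is a polynomial in that matrix, so it lies in $\mathcal H$.

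**Constants.** Call $H\in\mathcal H$ a *majorant* of a symmetric $A$ if $-H\preceq A\preceq H$, and let $\nu(A)$ be the least trace of a majorant. For $f\in C^2(\mathbb R^d)$ put

$$L_{\mathcal H}=\sup_x\|\nabla^2f(x)\|_{\mathcal H},\qquad\Lambda^\circ_{\mathcal H}=\sup_x\nu(\nabla^2f(x)),$$

and let $\Lambda_{\mathcal H}$ be the least trace of a common majorant of all Hessians. Throughout, $L_{\mathcal H}$ is finite. Since $\|x\|_{\mathcal H}\le\|x\|_2$, the matrix $L_{\mathcal H}I$ is then a common majorant.

**Probes.** A *probe* $(X,u,v)$ is a random element of $(\mathbb R^d)^3$ taking finitely many values. Its *reading* is $\mathbb E[u^\top\nabla^2f(X)v]$. The *sure*, *pointwise* and *global* budgets require, of both $u$ and $v$, respectively

$$\pi_{\mathcal K}(uu^\top)\preceq I,\qquad\mathbb E[\pi_{\mathcal K}(uu^\top)\mid X]\preceq I,\qquad\mathbb E[\pi_{\mathcal K}(uu^\top)]\preceq I.$$

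**Theorem 2.1** (GMA, Theorem 2.1)**.** Under these three budgets the supremum of the readings equals $L_{\mathcal H}$, $\Lambda^\circ_{\mathcal H}$ and $\Lambda_{\mathcal H}$, in that order. For convex $f$, probes with $v=u$ suffice.

*Proof.* For nonempty $\Omega\subseteq\mathbb R^d$, let $\Lambda(\Omega)$ be the least trace of a common majorant of the Hessians on $\Omega$. We show that it is the supremum of the globally budgeted readings with $X\in\Omega$.

*Step 1: a majorant bounds every reading.* If $H$ is a majorant of $A$, then

$$4u^\top Av=(u+v)^\top A(u+v)-(u-v)^\top A(u-v)\le2u^\top Hu+2v^\top Hv.$$

By (2), every such reading is at most $\Lambda(\Omega)$.

*Step 2: a separating hyperplane is a majorant.* Let $W\subseteq\mathcal K_{\rm s}\times\mathbb R$ be the convex cone of finite sums

$$\sum_{l=1}^n\Big(\pi_{\mathcal K}(u_lu_l^\top),\ |u_l^\top\nabla^2f(x_l)u_l|\Big),\qquad x_l\in\Omega,\ u_l\in\mathbb R^d.$$

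Each sum is the pair $(\mathbb E\,\pi_{\mathcal K}(uu^\top),\text{reading})$ of a probe: draw $l$ uniformly and take $X=x_l$, $u=\sqrt n\,u_l$, $v=\pm u$. For convex $f$ the sign is always $+$. Let $s=\sup\{\lambda:(M,\lambda)\in W,\ M\preceq I\}$, so that $0\le s\le\Lambda(\Omega)$.

The cone $W$ misses the open convex set $U=\{(M,\lambda):M\prec I,\ \lambda>s\}$. Hence some functional $\alpha\lambda-\langle H,M\rangle$, with $H\in\mathcal K_{\rm s}$, is nonpositive on $W$ and positive on $U$. As $(0,s+1)\in U$, we may scale to $\alpha=1$. One-term sums give $|u^\top\nabla^2f(x)u|\le u^\top Hu$ for all $u$ and all $x\in\Omega$, so $H$ is a common majorant. As $(I,s)\in\overline U$, its trace is at most $s$. Thus $s=\Lambda(\Omega)$.

*Step 3: the three budgets.* The global case is $\Omega=\mathbb R^d$. The pointwise case follows by conditioning on $X=x$ and taking $\Omega=\{x\}$. By (2), the sure budget says $\|u\|_{\mathcal H},\|v\|_{\mathcal H}\le1$, so that case is the definition of $L_{\mathcal H}$. □

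**The two gaps.** It follows that $L_{\mathcal H}\le\Lambda^\circ_{\mathcal H}\le\Lambda_{\mathcal H}$. Let $K(\mathcal H)$ and $k(\mathcal H)$ be the suprema of $\nu(A)/\|A\|_{\mathcal H}$ over nonzero symmetric and nonzero positive semidefinite $A$, respectively. The *rotation* of $f$ is $\varrho_{\mathcal H}=\Lambda_{\mathcal H}/\Lambda^\circ_{\mathcal H}$, with $0/0=1$.

## 3 THE FIRST GAP: ROUNDING ALONG THE DIAGONAL

The block decomposition $\mathcal K\cong\bigoplus_i\mathbb M_{b_i}(\mathbb F_i)$ (Fact A.1) defines $b_{\max}=\max_ib_i$ and $\operatorname{rk}\mathcal K=\sum_ib_i$. Its diagonal matrix units $Q_1,\dots,Q_{\operatorname{rk}\mathcal K}$ are mutually orthogonal projections with sum $I$. Put $q_j=\operatorname{Tr}Q_j$. An element $H\in\mathcal H$ has real diagonal entries $h_j\ge0$, and $Q_jHQ_j=h_jQ_j$. Therefore

$$\|Q_jx\|_H^2=h_j\|Q_jx\|_2^2,\qquad\operatorname{Tr}H=\sum_jh_jq_j.\tag{3}$$

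**Theorem 3.1** (GMA, Theorem 3.1)**.** With the Grothendieck constants of Fact A.2,

$$b_{\max}\le k(\mathcal H)\le K(\mathcal H)\le K_G^{(d)}b_{\max},\qquad k(\mathcal H)\le\tfrac\pi2b_{\max}.$$

(a) With a single block, $k(\mathcal H)=K(\mathcal H)=b_1$.

(b) For commutative $\mathcal K$, $K(\mathcal H)\le K_G^{(d)}$ and $k(\mathcal H)\le\pi/2$.

(c) For diagonal matrices and $d\ge2$, $K_G^{(\lfloor d/2\rfloor)}\le K(\mathcal H)\le K_G^{(d)}$. The suprema of $K(\mathcal H)$ and $k(\mathcal H)$ over $d$ are $K_G$ and $\pi/2$.

The proof (Appendix B) rounds a probe as GMA does. The saving is that (3) places the rounded vector in the required ball directly.

## 4 THE SECOND GAP: ONE BUMP FOR EACH DIRECTION

**Theorem 4.1** (GMA, Theorem 4.1)**.** We have $\Lambda_{\mathcal H}\le\operatorname{rk}\mathcal K\cdot L_{\mathcal H}$, and so $1\le\varrho_{\mathcal H}\le\operatorname{rk}\mathcal K$. For each $\delta>0$, some convex $C^\infty$ function with bounded Hessian has both $\varrho_{\mathcal H}$ and $\Lambda_{\mathcal H}/L_{\mathcal H}$ at least $\operatorname{rk}\mathcal K-\delta$.

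*Proof of the inequality.* The matrix $H_0=\sum_jQ_j/q_j$ has trace $\operatorname{rk}\mathcal K$. By (3) and Cauchy–Schwarz, every $H\in\mathcal H$ satisfies

$$\|u\|_H\le\sum_j\sqrt{h_j}\,\|Q_ju\|_2\le\sqrt{\operatorname{Tr}H}\,\|u\|_{H_0}.$$

Hence $|u^\top\nabla^2f(x)u|\le L_{\mathcal H}\|u\|_{\mathcal H}^2\le L_{\mathcal H}\,u^\top H_0u$, and $L_{\mathcal H}H_0$ is a common majorant. □

For sharpness we place one narrow crease for each $Q_j$ in its own ball. A vanishingly small quadratic restores convexity (Appendix B).

## 5 THE HORIZON HAS NO LOGARITHM

**The model.** From now on $\mathcal K$ is the diagonal algebra, and we write $L_\infty,\Lambda,\varrho$. For $f\in C^1$, $L_\infty(f)$ is the Lipschitz constant of $\nabla f$ from $\ell_\infty$ to $\ell_1$, and $\Lambda(f)$ is the infimum of $\operatorname{Tr}B$ over diagonal $B\succ0$ with

$$\|\nabla f(x)-\nabla f(z)\|_{B^{-1}}\le\|x-z\|_B\quad\text{for all }x,z.\tag{4}$$

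Allowing singular $B$, as GMA does, leaves the infimum unchanged. For $f\in C^2$, (4) says that $B$ is a common majorant, so the definitions agree with Section 2. The two classes of functions on $\mathbb R^d$ are

$$\mathcal F_{L,k}=\{f\in C^1\text{ convex}:L_\infty(f)\le L,\ \Lambda(f)\le kL_\infty(f)\},$$
$$\mathcal R_{L,k}=\{f\in C^2\text{ convex}:L_\infty(f)\le L,\ \varrho(f)\le k\}.$$

A deterministic $T$-step method chooses $T$ points, each from the values and gradients at the earlier ones. The last point is its output and must lie in $X_R=[-R,R]^d$. Its error is the excess of $f$ there over $\min_{X_R}f$. Let $\operatorname{Risk}_{\mathcal C}(T)$ be the infimum over methods of the worst error on $\mathcal C$.

**Theorem 5.1** (GMA, Theorem 5.2, strengthened)**.** Let $L,R>0$, $k\ge2$ and $3\le T\le d$. If $\mathcal C$ is $\mathcal F_{L,k}$, $\mathcal F_{L,k}\cap C^2$ or $\mathcal R_{L,k}$, then

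$$\frac{LR^2}{256}\min\Big\{\frac1T,\frac k{T^2}\Big\}\le\operatorname{Risk}_{\mathcal C}(T)\le\min\Big\{\frac{8LR^2}{T+1},\frac{87\,kLR^2}{T^2}\Big\}.$$

The lower bound persists when each query reveals the germ of $f$.

The lower bound of GMA is smaller by a factor of order $\ln T$.

**The hard function.** In (1) take

$$\phi(s)=(s-1)_+-\tanh\big((s-1)_+\big).$$

With $\tau=\tanh((s-1)_+)$ we have $\phi'=\tau^2$ and $\phi''=2\tau(1-\tau^2)$. So $\phi$ is $C^2$, vanishes on $(-\infty,1]$, and satisfies

$$s-2\le\phi(s)\le s_+,\qquad0\le\phi'\le1,\qquad0\le\phi''\le2(1-\phi').\tag{5}$$

**Lemma 5.2** (the nested maximum)**.** The function $F_n$ is $C^2$, and:

(a) $y_n-2(n-1)\le F_n(y)\le\max_iy_i$;

(b) $0\le h^\top\nabla^2F_n(y)h\le8\|h\|_\infty^2$ for all $h$;

(c) if $y_s\le y_t+1$ for all $s>t$, then $F_n(y)=F_t(y_1,\dots,y_t)$.

*Proof.* Write $G=F_{n-1}(y_2,\dots,y_n)$. By (5), $G-2\le F_n\le\max\{y_1,G\}$, and (a) follows by induction.

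For (b), let dots denote derivatives along a direction $h$ with $\|h\|_\infty\le1$. We show that $|\dot F_n|\le1$ and $0\le\ddot F_n\le8$, which is clear for $n=1$. With $p=\phi'(G-y_1)\in[0,1]$, the induction hypothesis and (5) give

$$|\dot F_n|=|(1-p)h_1+p\dot G|\le1,$$
$$0\le\ddot F_n=p\,\ddot G+\phi''(G-y_1)(\dot G-h_1)^2\le8p+8(1-p)=8.$$

For (c) with $t<n$, part (a) gives $F_{n-t}(y_{t+1},\dots,y_n)-y_t\le1$. So the $\phi$-term at level $t$ of the recursion vanishes, and what remains is $F_t$. □

*Proof of the lower bound.* Rescaling the argument and the values of $f$ preserves $\varrho$, $\Lambda/L_\infty$ and $\operatorname{Risk}/(LR^2)$. We may therefore assume $R=4T$ and $L=16$. Put

$$\theta=\min\{1,(k-1)/T\},\qquad f_0(x)=c\,\phi(\langle e_1,x\rangle-R),\quad\text{where }c\max\phi''=8.$$

The term $f_0$ vanishes on the box. Its only role is to bound $L_\infty$ from below.

*Step 1: the adversary.* At the query $x_t$, for $t=1,\dots,T$, choose an unused index $i_t\le T$ maximizing $|\langle e_{i_t},x_t\rangle|$. Define $y_t(x)=\pm\langle e_{i_t},x\rangle$, with the sign that makes $y_t(x_t)\ge0$. Answer with the germ at $x_t$ of

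$$f_t=f_0+\theta F_t(y_1,\dots,y_t).$$

Whatever the later choices, $y_s(x_t)\le y_t(x_t)$ for $s>t$. By Lemma 5.2(c), the final function $f=f_T$ equals $f_t$ near $x_t$. So $x_1,\dots,x_T$ is the run of the method on $f$.

*Step 2: membership.* By Lemma 5.2(b), both summands of $f$ are convex and $C^2$, and $8\le L_\infty(f)\le16$. If $P$ projects onto the first $T$ coordinates, the same lemma gives $\nabla^2f\preceq8e_1e_1^\top+8\theta P$. Hence

$$\Lambda(f)\le8+8\theta T\le8k\le kL_\infty(f).$$

Since $\varrho\le\Lambda/L_\infty$, the function lies in all three classes.

*Step 3: the error.* By Lemma 5.2(a), $f(x_T)\ge-2\theta T$. At a point of the box where every $y_t$ equals $-R$, it gives $f\le-4\theta T$. The error is thus at least $2\theta T=\theta LR^2/(128T)$. Finally, $\theta\ge\frac12\min\{1,k/T\}$. □

**The two methods.** For the upper bounds we number the queries from $0$. Both methods start at $x_0=w_0=0$, observe $g_t=\nabla f(x_t)$, choose $w_{t+1}\in X_R$, and set

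$$x_{t+1}=\tfrac t{t+2}\,x_t+\tfrac2{t+2}\,w_{t+1}.\tag{6}$$

Conditional gradient lets $w_{t+1}$ minimize $\langle g_t,\cdot\rangle$. The adaptive method treats each coordinate separately. With $u_0=0$ and $u_t=t(g_t-g_{t-1})$, it takes

$$S_t=\Big(\sum_{s\le t}u_s^2\Big)^{1/2},\qquad w_{t+1}\in\operatorname*{arg\,min}_{|w|\le R}\Big\{\big(u_t+(t+1)g_t\big)w+\frac{S_t}{2R}(w-w_t)^2\Big\}.\tag{7}$$

In both methods ties go to the minimizer nearest $0$. Appendix C proves the two rates.

## 6 DISCUSSION

**Where the logarithm went.** Earlier constructions subtract offsets that grow linearly along the coordinates, and then smooth the whole maximum to within one offset step. The adversary does not need such uniform accuracy. In (1) each level may lose a constant, and these losses themselves serve as the offsets.

**Scope.** We do not reprove the side results of GMA. These include the guarantee for its particular algorithm in general geometries, the rotation of its examples and of its smoothed maximum, and its noise theorem. None is needed for the four theorems above.

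**Open problems.** (i) Our adversary handles deterministic methods. Does the log-free bound hold for randomized ones when $d$ is proportional to $T$? (ii) What are the best constants in Theorem 5.1?

## A CLASSICAL FACTS

Besides the separation of convex sets, we use three facts. The first two define the constants that appear in Theorems 3.1 and 4.1. Theorems 2.1 and 5.1 need neither of them.

**Fact A.1** (Wedderburn decomposition of a real $*$-algebra)**.** There is an isometry $\mathbb R^d\cong\bigoplus_i(\mathbb F_i^{b_i})^{\oplus n_i}$, with $\mathbb F_i\in\{\mathbb R,\mathbb C,\mathbb H\}$, under which $\mathcal K=\bigoplus_i\mathbb M_{b_i}(\mathbb F_i)$. Block $i$ acts identically on its $n_i$ copies, and transposition becomes conjugate transposition.

**Fact A.2** (Grothendieck, 1953; Krivine, 1979; see Alon & Naor, 2006)**.** Let $K_G^{(n)}$ be the least constant such that

$$\sum_{\alpha,\beta}a_{\alpha\beta}\langle p_\alpha,p'_\beta\rangle\le K_G^{(n)}\max_{\epsilon,\epsilon'\in\{\pm1\}^n}\epsilon^\top a\,\epsilon'$$

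for all real $n\times n$ matrices $a$ and unit vectors $p_\alpha,p'_\beta$ in a real Hilbert space. Then $K_G^{(n)}\uparrow K_G<1.783$. If we restrict to $a\succeq0$ and $p'=p$, no constant below $\pi/2$ works for all $n$.

**Fact A.3** (Nesterov, 2004, Theorem 2.1.5, in the variable $B^{1/2}x$)**.** A convex $f$ satisfying (4) obeys

$$\tfrac12\|\nabla f(x)-\nabla f(z)\|_{B^{-1}}^2\le f(x)-f(z)-\langle\nabla f(z),x-z\rangle\le\tfrac12\|x-z\|_B^2.$$

## B PROOFS FOR SECTIONS 3 AND 4

For each $j$, take the standard basis vector fixed by $Q_j$ in the first copy of its block, and rescale it to a vector $a_j$ with $\|a_j\|_2^2=1/q_j$. Then $a_ja_j^\top\preceq Q_j/q_j$. If $H\in\mathcal H$ dominates $a_ja_j^\top$, testing on $a_j$ gives $h_jq_j\ge1$. By (3),

$$H\succeq a_ja_j^\top\ \text{ for all }j\in J\quad\Longrightarrow\quad\operatorname{Tr}H\ge|J|.\tag{8}$$

### B.1 Proof of Theorem 3.1

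*Step 1: rounded vectors are short.* Use an orthonormal basis that diagonalizes every $Q_j$. By Theorem 2.1 for a quadratic, $\nu(A)$ is the supremum of $\mathbb E[u^\top Av]$ under the global budget. Call $\bar u$ a *rounding* of such a $u$ if $\bar u_\alpha^2=\mathbb Eu_\alpha^2$ for all coordinates $\alpha$. By (2), $\|Q_j\bar u\|_2^2=\mathbb E[u^\top Q_ju]\le q_j$. Each $H\in\mathcal H$ is block diagonal, and a block contains at most $b_{\max}$ of the $Q_j$. So Cauchy–Schwarz and (3) give

$$\|\bar u\|_H^2\le b_{\max}\sum_j\|Q_j\bar u\|_H^2\le b_{\max}\operatorname{Tr}H,\qquad\text{that is,}\quad\|\bar u\|_{\mathcal H}^2\le b_{\max}.$$

*Step 2: upper bounds.* Regard $u_\alpha,v_\beta$ as vectors in $L^2$ and absorb their norms into $A$. Fact A.2 yields roundings with

$$\mathbb E[u^\top Av]\le K_G^{(d)}\,\bar u^\top A\bar v\le K_G^{(d)}b_{\max}\|A\|_{\mathcal H}.$$

If $A\succeq0$, take $v=u$. Let $g$ be centred Gaussian with covariance $\Sigma=\mathbb E[uu^\top]$, and use the random rounding $\bar u_\alpha=\sqrt{\Sigma_{\alpha\alpha}}\operatorname{sign}g_\alpha$. Conditioning on $g_\alpha$ shows that $\mathbb E[\bar u_\alpha g_\beta]=\sqrt{2/\pi}\,\Sigma_{\alpha\beta}$. Hence

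$$0\le\mathbb E\big\|\bar u-\sqrt{2/\pi}\,g\big\|_A^2=\mathbb E[\bar u^\top A\bar u]-\tfrac2\pi\langle A,\Sigma\rangle,$$

and the reading $\langle A,\Sigma\rangle$ is at most $\frac\pi2b_{\max}\|A\|_{\mathcal H}$.

*Step 3: lower bound.* Let $J$ index the diagonal units of a largest block, let $q$ be their common trace, and put $A=\sum_{j\in J}a_ja_j^\top$. By (8), $\nu(A)\ge b_{\max}$. For a unit vector $c\in\mathbb R^J$, the matrix $cc^\top$ in this block is a projection $Q\in\mathcal H$ of trace $q$. It fixes $a=\sum_jc_ja_j$, so $aa^\top\preceq Q/q$ and $\langle a,x\rangle^2\le\|x\|_{\mathcal H}^2$. Maximizing over $c$ gives $x^\top Ax\le\|x\|_{\mathcal H}^2$, so $\|A\|_{\mathcal H}\le1$.

*Step 4: special cases.* In (a), $\operatorname{rk}\mathcal K=b_1$, so the inequality of Theorem 4.1, applied to quadratics, gives $K(\mathcal H)\le b_1$. In (b), $b_{\max}=1$.

For (c), take unit vectors $p_1,\dots,p_d\in\mathbb R^d$ and a uniform sign vector $\xi$. The probe $u_\alpha=v_\alpha=\langle p_\alpha,\xi\rangle$ obeys the global budget, so $\nu(A)\ge\sum A_{\alpha\beta}\langle p_\alpha,p_\beta\rangle$. The last sentence of Fact A.2 now gives $\sup_dk(\mathcal H)\ge\pi/2$. Next take $A=\left(\begin{smallmatrix}0&a\\a^\top&0\end{smallmatrix}\right)$ with $a$ of size $n=\lfloor d/2\rfloor$, padded by zeros if $d$ is odd. Then $\|A\|_{\mathcal H}=2\max\epsilon^\top a\epsilon'$ and $\nu(A)\ge2\sum a_{\alpha\beta}\langle p_\alpha,p_{n+\beta}\rangle$. Hence $K(\mathcal H)\ge K_G^{(n)}$, which tends to $K_G$. □

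### B.2 Sharpness in Theorem 4.1

*Step 1: one crease.* Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. For $0<\eta\le1$ let $\psi(t)=\eta\sqrt{\eta^2+t^2}$. Then $0<\psi''\le\psi''(0)=1$, and $|\psi|,|\psi'|\le2\eta$ on $[-1,1]$. By the product rule, $g_j(x)=\chi(x)\psi(\langle a_j,x\rangle)$ satisfies

$$\big\|\nabla^2g_j(x)-\chi(x)\psi''(\langle a_j,x\rangle)\,a_ja_j^\top\big\|_{\rm op}\le C\eta,$$

where $C$ depends only on $\chi$.

*Step 2: disjoint creases.* Choose centres $z_j$ at mutual distance greater than $2$, and put

$$f(x)=\tfrac12C\eta\|x\|_2^2+\sum_jg_j(x-z_j).$$

Each $x$ meets at most one of the supports, so $0\preceq\nabla^2f(x)\preceq Q_j/q_j+2C\eta I$ for some $j$. Thus $f$ is convex, its Hessian is bounded, and $L_{\mathcal H}\le\Lambda^\circ_{\mathcal H}\le1+2C\eta d$. On the other hand $\nabla^2f(z_j)\succeq a_ja_j^\top$ for every $j$, so (8) gives $\Lambda_{\mathcal H}\ge\operatorname{rk}\mathcal K$. Take $\eta$ small. □

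## C THE UPPER BOUNDS OF THEOREM 5.1

Let $N=T-1$, let $x^*$ minimize $f$ on $X_R$, and put $\Delta_t=f(x_t)-f(x^*)$. In both methods the output $x_N$ lies in $X_R$ and depends only on the $T-1$ gradients $g_0,\dots,g_{N-1}$.

### C.1 Conditional gradient

We recall the standard argument (see Jaggi, 2013). We have $\langle g_t,w_{t+1}-x_t\rangle\le-\Delta_t$ and $\|x_{t+1}-x_t\|_\infty\le4R/(t+2)$. Smoothness therefore gives

$$\Delta_{t+1}\le\frac t{t+2}\Delta_t+\frac{8LR^2}{(t+2)^2}.$$

By induction, $\Delta_t\le8LR^2/(t+2)$ for $t\ge1$. At $t=N$ this is $8LR^2/(T+1)$. □

### C.2 The adaptive method

*Step 1: averaging.* Put $A_t=t(t+1)/2$ and $D_t=f(x_{t-1})-f(x_t)-\langle g_t,x_{t-1}-x_t\rangle\ge0$. By (6), $A_{t-1}(x_t-x_{t-1})=t(w_t-x_t)$, so

$$A_{t-1}(\Delta_t-\Delta_{t-1})=t\langle g_t,w_t-x_t\rangle-A_{t-1}D_t.$$

Add the convexity inequality $t\Delta_t\le t\langle g_t,x_t-x^*\rangle$ and sum:

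$$A_N\Delta_N\le\sum_{t=1}^Nt\langle g_t,w_t-x^*\rangle-\sum_{t=1}^NA_{t-1}D_t.\tag{9}$$

*Step 2: one coordinate.* Fix a coordinate and suppress its index. Put $z_t=w_t-x^*$ for $t\le N$, and $z_{N+1}=0$. For $t<N$, optimality in (7) gives

$$\big(u_t+(t+1)g_t\big)z_{t+1}\le\frac{S_t}{2R}\big[z_t^2-z_{t+1}^2-(z_t-z_{t+1})^2\big].$$

For $t=N$ this also holds, as both sides vanish. With $S_{-1}=0$ we have $u_t^2=S_t^2-S_{t-1}^2\le2S_t(S_t-S_{t-1})$. The AM–GM inequality then gives

$$u_t(z_t-z_{t+1})\le\frac{S_t}{2R}(z_t-z_{t+1})^2+R(S_t-S_{t-1}).$$

Add the two inequalities and sum over $0\le t\le N$. On the left use $u_t+tg_{t-1}=tg_t$. On the right sum by parts and use $|z_t|\le2R$. This yields

$$\sum_{t=1}^Ntg_tz_t\le\sum_{t=0}^N(S_t-S_{t-1})\Big(\frac{z_t^2}{2R}+R\Big)\le3RS_N.\tag{10}$$

*Step 3: cancellation.* Let a diagonal $B\succ0$ satisfy (4). We have $A_{t-1}\ge t^2/4$ for $t\ge2$. Fact A.3 gives $t^2D_t\ge\frac12\|u_t\|_{B^{-1}}^2$ and $D_1\le\frac12R^2\operatorname{Tr}B$. Therefore

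$$\sum_{t=1}^NA_{t-1}D_t\ge\sum_{t=1}^N\frac{t^2D_t}4-\frac{D_1}4\ge\sum_{i=1}^d\frac{S_{N,i}^2}{8B_{ii}}-\frac{R^2\operatorname{Tr}B}8.$$

Insert this and (10) into (9), and maximize each quadratic in $S_{N,i}$:

$$A_N\Delta_N\le\sum_{i=1}^d\Big(3RS_{N,i}-\frac{S_{N,i}^2}{8B_{ii}}\Big)+\frac{R^2\operatorname{Tr}B}8\le\Big(18+\frac18\Big)R^2\operatorname{Tr}B.$$

The method does not use $B$, and $A_N\ge T^2/3$ for $T\ge3$. Hence $\Delta_N\le55\,\Lambda(f)R^2/T^2$.

*Step 4: the classes.* On $\mathcal F_{L,k}$ we have $\Lambda\le kL$. On $\mathcal R_{L,k}$, the Gaussian rounding of Appendix B.1 gives $\Lambda\le k\Lambda^\circ_{\mathcal H}\le\frac\pi2kL$. Since $55\pi/2<87$, the theorem follows. □
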